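# The Exact Stalling Level of Opportunistic Probabilistic Direct Search at the Polling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct search with $m$ uniformly random polling directions, expanding factor $\gamma$, and shrinking factor $\theta$ converges on smooth problems when $m>\log_2(1-\log\theta/\log\gamma)$. Huang and Zhang proved non-convergence under the reverse strict inequality. We determine how far their result extends to the case of equality. We assume dimension at least two, opportunistic polling, and a continuous forcing function $\rho$ with $\rho(\alpha)/\alpha$ nondecreasing. The answer is an explicit number $g_*\in[0,\infty]$ that does not depend on the objective. On every $C^1$ function, a run started at a nonzero gradient of norm below $g_*$ stalls nearby with probability tending to one as the initial step size tends to zero. Conversely, almost surely every accumulation point has gradient norm at most $g_*$. The number $g_*$ vanishes for $\rho(\alpha)=c\alpha^2$ and is positive for $\rho(\alpha)\sim c\alpha/\log(1/\alpha)$. Neither statement needs convexity or a modulus of continuity for the gradient. The main tool is a correction of the logarithm of the step size that cancels the effect of any small Lipschitz perturbation of a linear objective.

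**Keywords:** Derivative-free optimization, Direct search, Non-convergence, Forcing function, Recurrence

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $n\ge2$ and $f$ is continuously differentiable. In its usual form, probabilistic direct search [6] polls $m$ independent directions drawn uniformly from the unit sphere. The step size $\alpha$ is multiplied by $\gamma>1$ if some direction reduces $f$ by more than $\rho(\alpha)$, and by $\theta<1$ otherwise. Its behavior depends on how $m$ compares with

$$m_*=\log_2\left(1-\frac{\log\theta}{\log\gamma}\right).$$

For $m>m_*$, Gratton, Royer, Vicente, and Zhang [6] prove almost sure convergence when $f$ is bounded below and $\nabla f$ is Lipschitz. For $m<m_*$, Huang and Zhang [7, Corollary 4.1] prove that global convergence fails on differentiable convex functions, whatever the forcing function $\rho$.

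Can the non-convergence theorem be extended to $m=m_*$? This case contains the simplest version of the method, with one direction and a step size that is doubled or halved. The random series used in [7] diverges there [7, Proposition 4.1]. Convergence at the boundary is known for polling along $\pm\nabla f$ [7, Theorem 4.2] and in a one-dimensional example [8, Example 3.1]. For uniform directions, the revised paper [8] records that neither theory covers $m=m_*$.

We answer the question for opportunistic polling and continuous forcing functions with $\rho(\alpha)/\alpha$ nondecreasing. An integral test defines a number $g_*$, the *stalling level*, with two properties valid for every $C^1$ objective.

- **Lower bound (Theorem 3.1).** If $0<\|\nabla f(x_0)\|<g_*$, the iterates converge to a nonstationary point near $x_0$ with probability tending to one as the initial step size tends to zero. For convex $f$, the probability is positive for every initial step size.
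- **Matching upper bound (Theorem 4.1).** Almost surely, every accumulation point $\bar x$ satisfies $\|\nabla f(\bar x)\|\le g_*$.

For example, take $n=2$, $m=1$, $\gamma=2$, and $\theta=1/2$. Then $g_*=0$ for $\rho(\alpha)=c\alpha^2$, whereas $g_*=4c/(\pi\log2)$ for $\rho(\alpha)=c\alpha/\log(\mathrm e+1/\alpha)$. Thus $m$, $\gamma$, and $\theta$ alone do not decide convergence.

The difficult point is that $g_*$ does not depend on $f$. At the threshold, the logarithm of the step size is close to a centered random walk, and an excess failure probability of order $1/\log(1/\alpha)$ can make it transient. A $C^1$ objective, even a convex one, can produce a far larger excess at individual points (Remark 3.1). Worst-case bounds on conditional probabilities, such as probabilistic descent and ascent, are therefore insufficient. We show that the contributions of the objective cancel along the run. The cancellation persists for small nonsmooth perturbations, which gives a result for locally Lipschitz functions as well (Theorem 4.2).

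Section 2 fixes the setting and defines $g_*$. Section 3 proves non-convergence, Section 4 proves that the bound is tight, and Section 5 concludes. The cancellation result is proved in Appendix A.

## 2 Preliminaries

The same boundary arises for the (1+1) evolution strategy, where the convergence theory of Glasmachers [5] assumes a target success probability strictly below $1/2$. On a linear objective with simple decrease, the method at the threshold is a critical affine random walk of the kind studied in [1].

Several ideas below come from elsewhere. The Lyapunov argument of Section 3.2 is Lamperti's [11]. Correcting a coordinate to obtain a martingale is standard in homogenization [10], and identity (A.2) is a Wiener–Hopf factorization [4]. The square summability over scales of the deviation of a Lipschitz function from affine functions goes back to Dorronsoro [3]. Our use of it is modeled on the treatment of elliptic equations with drift by Kenig and Pipher [9]. We prove the versions that we need.

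### 2.1 Probabilistic direct search at the threshold

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^n$.

**Algorithm 2.1** (Probabilistic direct search with opportunistic polling)

Start from $X_0=x_0$ and $A_0=\alpha_0>0$. At iteration $k\ge0$:

1. Draw $d_1,\dots,d_m$ from $\sigma$, independently of each other and of the past.
2. If $f(X_k)-f(X_k+A_kd_i)>\rho(A_k)$ for some $i$, take the first such $i$ and set $X_{k+1}=X_k+A_kd_i$ and $A_{k+1}=\gamma A_k$ (success).
3. Otherwise, set $X_{k+1}=X_k$ and $A_{k+1}=\theta A_k$ (failure).

**Blanket Assumption.** *We have $n\ge2$, $\gamma>1$, and $m=m_*$. The function $\rho:(0,\infty)\to(0,\infty)$ is continuous, and $\rho(\alpha)/\alpha$ is nondecreasing and tends to $0$ as $\alpha\to0$.*

Set $M=2^m-1$ and $p=2^{-m}=1/(M+1)$. The equality $m=m_*$ says that $\theta=\gamma^{-M}$. Hence all step sizes have the form

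$$\ell_s=\ell_0\gamma^{-s},\qquad s\in\mathbb Z,$$

where $\ell_0\in[1,\gamma)$ is determined by $\alpha_0$. We write $A_k=\ell_{S_k}$ and call $S_k$ the *level*. A success lowers the level by $1$, and a failure raises it by $M$. The pair $(X_k,S_k)$ is a Markov chain.

In the proofs, $C$, $c$, and the constants in $O(\cdot)$ are positive and depend only on $n,m,\gamma$ unless stated otherwise. The open ball with center $x$ and radius $R$ is $B(x,R)$.

### 2.2 The stalling level

The function $\beta(z)=\gamma^z\rho(\gamma^{-z})$ is continuous and nonincreasing, and it tends to $0$ as $z\to\infty$. For $b>0$, put

$$\Psi_b(z)=\int_0^z\exp\left(-b\int_0^y\beta(t)\,\mathrm dt\right)\mathrm dy .$$

**Definition 2.1.** Let $c_n=\Gamma(n/2)/[\sqrt\pi\,\Gamma((n-1)/2)]$ and $\lambda=4mc_n/M$. The stalling level is

$$g_*=\sup\{t>0:\Psi_{\lambda/t}(\infty)<\infty\},\qquad\text{with }\sup\emptyset=0 .$$

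By monotonicity, $\Psi_{\lambda/t}(\infty)$ is finite for $t<g_*$ and infinite for $t>g_*$.

**Example 2.1.** Suppose that $\rho(\alpha)\log(1/\alpha)/\alpha\to c\in[0,\infty]$ as $\alpha\to0$. For finite $c$, the integrand of $\Psi_b$ is $y^{-bc/\log\gamma+o(1)}$. For $c=\infty$, it decays faster than every power. Therefore

$$g_*=\frac{4mc_n\,c}{\log(1/\theta)} .$$

In particular, $g_*=0$ when $\rho$ is a multiple of $\alpha^q$ with $q>1$, and $g_*=\infty$ for $\rho(\alpha)=\alpha/\sqrt{\log(\mathrm e+1/\alpha)}$.

## 3 Failure of global convergence at the threshold

We first study objectives that are globally close to a linear function, and then localize.

### 3.1 Nearly linear objectives

**Definition 3.1.** A function $f$ is *$\varepsilon$-linear with slope $g\ne0$* if $f(x)-g^{\mathsf T}x$ is Lipschitz on $\mathbb R^n$ with constant $\varepsilon\|g\|$.

Let $f$ be $C^1$ with $g=\nabla f(\bar x)\neq0$, and let $\varepsilon>0$. On a small closed ball around $\bar x$, the function $f$ agrees with an $\varepsilon$-linear function with slope $g$. To obtain one, compose $f(x)-g^{\mathsf T}x$ with the projection onto the ball and add $g^{\mathsf T}x$ back.

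**Lemma 3.1.** *Let $f$ be $\varepsilon$-linear with $\|g\|=1$, and let $0\le\varepsilon,\eta\le1/4$. Given $x$ and $\alpha>0$, put*

$$r^\eta=\sigma\{d:f(x+\alpha d)-f(x)\ge-\eta\alpha\}.$$

*Then $r^0=1/2+O(\varepsilon)$ and $r^\eta-r^0=c_n\eta\,[1+O(\varepsilon+\eta)]$. Moreover, $f(x+\alpha d)\ne f(x)$ for $\sigma$-almost every $d$.*

**Proof.** Write

$$d=g\sin\vartheta+e\cos\vartheta,\qquad \sigma(\mathrm dd)=c_n\cos^{n-2}\vartheta\,\mathrm d\vartheta\,\mathrm de, \tag{3.1}$$

where $|\vartheta|\le\pi/2$ and $\mathrm de$ is the uniform probability measure on the unit vectors orthogonal to $g$. For fixed $e$,

$$[f(x+\alpha d)-f(x)]/\alpha+\eta=\sin\vartheta+\Theta(\vartheta)+\eta,$$

where $|\Theta|\le\varepsilon$ and $\Theta$ is $\varepsilon$-Lipschitz. This expression has the sign of $\vartheta$ for $|\vartheta|>\pi/6$. On $[-\pi/6,\pi/6]$, its derivative is almost everywhere within $\varepsilon$ of $\cos\vartheta$, hence at least $1/2$. It therefore has a unique zero $\vartheta_\eta$. We have $|\sin\vartheta_\eta|\le\varepsilon+\eta$ and $\vartheta_0-\vartheta_\eta=\eta[1+O(\varepsilon+\eta)]$. Integration using (3.1) gives the claims. □

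**Remark 3.1.** The error $r^0-1/2$ can vanish arbitrarily slowly with $\alpha$. Take $f(x)=x^{(1)}+\int_0^{|x^{(2)}|}\omega(t)\,\mathrm dt$, where $\omega$ is continuous and increasing with $\omega(0)=0$. This function is convex and $C^1$. At points with $x^{(2)}=0$, all directions with $|d^{(2)}|\ge1/2$ and $d^{(1)}>-\omega(\alpha/4)/4$ increase $f$. So $r^0-1/2\ge c\,\omega(\alpha/4)$ for small $\alpha$.

Let $P$ be the transition operator of Algorithm 2.1 with *simple decrease*, that is, with $\rho$ replaced by $0$. Define

$$I_s(x,d)=\mathbb 1\{f(x+\ell_sd)<f(x)\},\qquad r_s(x)=1-\int I_s(x,d)\,\sigma(\mathrm dd),$$

and $a_s=(1+r_s+\dots+r_s^{m-1})I_s$. For a function $v_s(x)$ of the position and the level,

$$(Pv)_s(x)=\int a_s(x,d)\,v_{s-1}(x+\ell_sd)\,\sigma(\mathrm dd)+r_s(x)^m\,v_{s+M}(x). \tag{3.2}$$

If $f$ is linear, the level is a martingale under $P$. The next proposition recovers this property for nearly linear $f$. Its proof is in Appendix A.

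**Proposition 3.1.** *For each $\delta\in(0,1)$ there is $\varepsilon>0$, depending only on $\delta,n,m,\gamma$, with the following property. For every $\varepsilon$-linear $f$ and every integer $N\ge1$, there are Borel functions $u_s$, $s\ge0$, with $u_0=0$ and*

$$|u_s(x)-u_{s-1}(y)|\le\delta\qquad\text{whenever }s\ge1\text{ and }\|x-y\|\le\ell_s,$$

*such that $V_s=s+u_s$ satisfies $(PV)_s=V_s$ for $1\le s\le N$.*

In particular, $|V_s-s|\le\delta s$. A success changes $V$ by $-1$ up to an error of $\delta$, and a failure changes it by $M$ up to an error of $M\delta$.

### 3.2 Recurrence and transience of the step size

We now restore the forcing function. Let $\tau_j=\inf\{k\ge0:S_k\le j\}$.

**Lemma 3.2.** *For each positive $\kappa\ne1$ there is $\varepsilon_\kappa\in(0,1/4]$, depending only on $\kappa,n,m,\gamma$, with the following property. Run Algorithm 2.1 on an $\varepsilon_\kappa$-linear function with slope $g$, and put $\Psi=\Psi_{\kappa\lambda/\|g\|}$. For all sufficiently large $j$, the following hold for every $x_0$ and every $\alpha_0$ with $S_0>j$.*

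*(a) If $\kappa>1$ and $\Psi(\infty)=\infty$, then $\tau_j<\infty$ almost surely.*

*(b) If $\kappa<1$ and $\Psi(\infty)<\infty$, then*

$$\mathbb P(\tau_j<\infty)\le\frac{\Psi(\infty)-\Psi(S_0)}{\Psi(\infty)-\Psi(2j)} .$$

*(c) $\mathbb E\sum_{k<\tau_j}A_k\le C\ell_j$.*

**Proof.** Constants in $O(\cdot)$ may depend on $\kappa$ here. Let $\delta\le1/4$ be small, and take $\varepsilon_\kappa\le\delta$ for which Proposition 3.1 holds. Fix $N>S_0$ and the corresponding $V$. Consider a state $(x,s)$ with $j<s\le N$, and put $\eta=\rho(\ell_s)/(\ell_s\|g\|)$. Then

$$\beta(s)\le\eta\|g\|\le\beta(s-1), \tag{3.3}$$

and $\eta\le\delta$ if $j$ is large. We apply Lemma 3.1 to $f/\|g\|$.

Let $\Delta$ be the increment of $V$ in one iteration from $(x,s)$. Let $\Delta'$ be its increment under simple decrease with the same directions, so that $\mathbb E\Delta'=0$. The two outcomes differ only if some direction gives simple but not sufficient decrease, which has probability at most $C\eta$. With probability

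$$(r^\eta)^m-(r^0)^m=m2^{1-m}c_n\eta\,[1+O(\delta)],$$

only the simple decrease iteration succeeds, and then $\Delta-\Delta'=2^m[1+O(\delta)]$. In the other cases where the outcomes differ, both iterations succeed and $|\Delta-\Delta'|\le2\delta$. Also, the failure probability is $p+O(\delta)$, and $(1-p)+pM^2=M$. Since $2mc_n=\lambda M/2$, we obtain

$$\mathbb E\Delta=\eta\left[\lambda M/2+O(\delta)\right],\qquad \mathbb E\Delta^2=M+O(\delta). \tag{3.4}$$

Set $\nu=1-2\delta$ if $\kappa>1$ and $\nu=1+2\delta$ if $\kappa<1$. With $z=\nu V_s(x)$, Taylor's formula gives

$$\Psi(z+\nu\Delta)-\Psi(z)=\nu\Psi'(z)\Delta-\frac{\nu^2\kappa\lambda}{2\|g\|}\,\beta(z')\Psi'(z')\Delta^2$$

for some $z'$ with $|z'-z|\le C$. For large $j$, we have $\Psi'(z')/\Psi'(z)=1+O(\delta)$, because $z\ge s/4$ and $\beta\to0$. Again for large $j$, the bound $|V_s-s|\le\delta s$ gives $z'\le s-1$ if $\kappa>1$, and $z'\ge s$ if $\kappa<1$. By (3.3) and (3.4), the expected increment of $\Psi(\nu V)$ is at most (if $\kappa>1$) or at least (if $\kappa<1$)

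$$\Psi'(z)\,\eta\left[(1-\kappa)\lambda M/2+O(\delta)\right].$$

Choose $\delta$ so that the bracket has the sign of $1-\kappa$. The choices of $\delta$ and $j$ do not depend on $N$ or on the initial state.

Stop the chain when the level leaves $(j,N]$. This happens almost surely, because the success probability is bounded below. A downward exit occurs exactly at level $j$.

In case (a), the stopped process $\Psi(\nu V)$ is a nonnegative supermartingale. So the probability of an exit above $N$ is at most $\Psi(S_0)/\Psi(N/4)$, which tends to $0$ as $N\to\infty$.

In case (b), the stopped process $\Psi(\infty)-\Psi(\nu V)$ is a nonnegative supermartingale. Initially $\nu V\ge S_0$, while $\nu V\le2j$ at level $j$. Optional stopping and the limit $N\to\infty$ give (b).

For (c), note that $(1-p)\gamma+p\theta>\gamma^{1-p}\theta^p=1$. For small $\delta$, the conditional mean of $A_{k+1}$ is thus at least $(1+c)A_k$ on $\{k<\tau_j\}$. Hence, for every $K$,

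$$c\,\mathbb E\sum_{k<\tau_j\wedge K}A_k\le\mathbb EA_{\tau_j\wedge K}\le\ell_j .\qquad\square$$

### 3.3 Non-convergence below the stalling level

**Theorem 3.1.** *Under the Blanket Assumption, consider Algorithm 2.1 with $f\in C^1(\mathbb R^n)$ and $0<\|\nabla f(x_0)\|<g_*$. For every $R>0$,*

$$\lim_{\alpha_0\to0}\ \mathbb P\left(\sum_{k=0}^\infty\|X_{k+1}-X_k\|<R\right)=1 .$$

*If $f$ is convex, this probability is positive for every $\alpha_0>0$. For small $R$, the event implies that $X_k$ converges to a nonstationary point.*

**Proof.** Let $g=\nabla f(x_0)$. Choose $t\in(\|g\|,g_*)$ and set $\kappa=\|g\|/t<1$, so that $\Psi_{\kappa\lambda/\|g\|}(\infty)<\infty$. After reducing $R$, we may assume that $f$ agrees on $B(x_0,R)$ with an $\varepsilon_\kappa$-linear function $\tilde f$ with slope $g$. For the run on $\tilde f$, Lemma 3.2(c) and Markov's inequality give

$$\mathbb P\left(\sum_kA_k\ge R\right)\le\mathbb P(\tau_j<\infty)+\frac{C\gamma^{-j}}R .$$

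As $\alpha_0\to0$, we have $S_0\to\infty$, so the first term on the right tends to $0$ by Lemma 3.2(b). Now let $j\to\infty$. When $\sum_kA_k<R$, all trial points lie in $B(x_0,R)$, and the runs on $f$ and $\tilde f$ with the same directions coincide. This proves the limit.

If $f$ is convex, every direction with $g^{\mathsf T}d\ge0$ fails at $x_0$. The first $k$ iterations therefore all fail with probability at least $p^k$. Apply the first part with initial step size $\theta^k\alpha_0$ for large $k$. The last assertion follows from the continuity of $\nabla f$. □

## 4 Tightness of the non-convergence result

We show that $g_*$ cannot be replaced by a larger number, for any $C^1$ objective.

**Lemma 4.1.** *Let $f$ be continuous and agree on $B(\bar x,3R)$ with an $\varepsilon_\kappa$-linear function $\tilde f$ with slope $g$, where $\kappa>1$ and $\|g\|/\kappa>g_*$. Then, almost surely, $X_k\in B(\bar x,R)$ for only finitely many $k$.*

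**Proof.** Let $E$ be the event that $X_k\in B(\bar x,R)$ infinitely often, and let $f_{\rm low}$ be the infimum of $f$ on $B(\bar x,3R)$. On $E$, the nonincreasing sequence $f(X_k)$ stays above $f_{\rm low}$. So for each $a>0$, only finitely many successes have $A_k\ge a$, and eventually $A_k\le\gamma a$. Thus $A_k\to0$ on $E$.

Choose $\bar\alpha\in(0,R]$ such that $\rho(\alpha)\le\|g\|\alpha/8$ for $\alpha\le\bar\alpha$. Suppose that $X_k\in B(\bar x,2R)$ and $A_k\le\bar\alpha$. With a fixed positive probability, the first direction satisfies $g^{\mathsf T}d_1\le-\|g\|/2$. It is then accepted, and it reduces $\max\{f,f_{\rm low}\}$ by at least $\|g\|A_k/4$. The total reduction of this quantity has a deterministic bound. Hence

$$\mathbb E\sum_kA_k\,\mathbb 1\{X_k\in B(\bar x,2R),\ A_k\le\bar\alpha\}<\infty .$$

Almost surely on $E$, there is therefore an index $k_0$ such that $X_{k_0}\in B(\bar x,R)$, $A_k\le\bar\alpha$ for $k\ge k_0$, and the tail of this series from $k_0$ is less than $R$. By induction, all later iterates lie in $B(\bar x,2R)$, and all later trial points lie in $B(\bar x,3R)$. From $k_0$ on, the run coincides with the run on $\tilde f$ started from $(X_{k_0},A_{k_0})$ with the same directions.

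For each fixed $k_0$, Lemma 3.2(a) and the Markov property show that the latter run almost surely has $S_k\le j$ infinitely often, for a fixed $j$. This contradicts $A_k\to0$. A union over $k_0$ gives $\mathbb P(E)=0$. □

**Theorem 4.1.** *Under the Blanket Assumption, consider Algorithm 2.1 with $f\in C^1(\mathbb R^n)$ and any $x_0$ and $\alpha_0$. Almost surely, every accumulation point $\bar x$ of $\{X_k\}$ satisfies $\|\nabla f(\bar x)\|\le g_*$. In particular, if $\{x:f(x)\le f(x_0)\}$ is bounded, then*

$$\mathbb P\left(\limsup_{k\to\infty}\|\nabla f(X_k)\|\le g_*\right)=1 .$$

**Proof.** If $\|\nabla f(\bar x)\|>g_*$, choose $\kappa>1$ with $\|\nabla f(\bar x)\|/\kappa>g_*$. Lemma 4.1 applies to a small ball around $\bar x$. Countably many such balls cover $\{x:\|\nabla f(x)\|>g_*\}$, and almost surely none of them contains an accumulation point. □

**Corollary 4.1.** *Under the Blanket Assumption, the following are equivalent for Algorithm 2.1.*

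1. *$\Psi_b(\infty)=\infty$ for every $b>0$, that is, $g_*=0$.*
2. *For every $C^1$ function with bounded sublevel sets and all $x_0,\alpha_0$, we have $\nabla f(X_k)\to0$ almost surely.*
3. *For $f(x)=\|x\|^2/2$ and all $x_0,\alpha_0$, we have $\liminf_k\|X_k\|=0$ almost surely.*

**Proof.** Theorem 4.1 shows that 1 implies 2, and 2 clearly implies 3. If $g_*>0$, then Theorem 3.1 with $0<\|x_0\|<g_*$ contradicts 3. □

**Remark 4.1.** A differentiable convex function with a nonempty bounded solution set is $C^1$ and has bounded sublevel sets. With $\rho(\alpha)=c\alpha^2$ and opportunistic polling, the conclusion of [7, Corollary 4.1] is therefore false at $m=m_*$ for every such function, however irregular its gradient.

The argument also tolerates kinks of a fixed relative size. Let $\partial f$ be the Clarke subdifferential.

**Theorem 4.2.** *Suppose that the Blanket Assumption holds and $g_*=0$. There is a constant $C$, depending only on $n,m,\gamma$, such that for every locally Lipschitz $f$, almost surely every accumulation point $\bar x$ of Algorithm 2.1 satisfies*

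$$\operatorname{dist}(0,\partial f(\bar x))\le C\operatorname{diam}\partial f(\bar x).$$

**Proof.** Take $\kappa=2$ and $C=1/\varepsilon_2$. Suppose that the inequality fails at $\bar x$, and pick $g\in\partial f(\bar x)$. Then $g\neq0$ and $\partial f(\bar x)\subset B(g,\varepsilon_2\|g\|)$. By the upper semicontinuity of $\partial f$ and the mean value theorem [2, Chapter 2], the function $f(x)-g^{\mathsf T}x$ is $\varepsilon_2\|g\|$-Lipschitz near $\bar x$. Extend it by projection as in Section 3.1. Then apply Lemma 4.1 and a countable cover. □

## 5 Conclusion

For $n\ge2$, opportunistic polling, and continuous $\rho$ with $\rho(\alpha)/\alpha$ nondecreasing, the failure of global convergence proved by Huang and Zhang extends to $m=m_*$ exactly when $g_*>0$. The same number separates the gradient norms at which the method can stall from those at which it cannot, on all $C^1$ objectives.

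We have not decided what happens at gradient norm exactly $g_*$ when $0<g_*<\infty$. Nor have we treated complete polling with $m\ge2$, for which Lemma A.3 would need a substitute. For $m=1$, the two polling strategies coincide.

## A Proof of Proposition 3.1

Simple decrease is invariant under scaling. We may thus assume that $\ell_0=1$ and $f(x)=g^{\mathsf T}x+h(x)$, where $\|g\|=1$ and $h$ is $\varepsilon$-Lipschitz with $\varepsilon\le1/20$.

Constructing $u$ is easy, and the task is to bound its increments independently of $N$. We first bound local averages of the increments by an $L^2$ argument. The smoothing effect of the random steps then gives a pointwise bound. Hats denote unitary Fourier transforms in the position variable, and

$$\mu_s(\xi)=\min\{1,\ell_s\|\xi\|\}.$$

### A.1 The linear chain and the construction of $u$

Let $P^0$ and $a^0(d)$ be the operator and the density in (3.2) for $h=0$. Put $q_s=r_s^m-p$. The indicator $I_s(x,d)$ equals $\mathbb 1\{g^{\mathsf T}d<0\}$ whenever $|g^{\mathsf T}d|>\varepsilon$. By Lemma 3.1,

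$$|q_s|\le C\varepsilon,\qquad |a_s(x,d)-a^0(d)|\le\bar a(d):=C\left(\varepsilon+\mathbb 1\{|g^{\mathsf T}d|\le\varepsilon\}\right),\qquad\int\bar a\,\mathrm d\sigma\le C\varepsilon .$$

Since $\int(a_s-a^0)\,\mathrm d\sigma=-q_s$, we have

$$((P-P^0)v)_s(x)=\int(a_s-a^0)\,[v_{s-1}(x+\ell_sd)-v_{s-1}(x)]\,\sigma(\mathrm dd)+q_s(x)\,[v_{s+M}(x)-v_{s-1}(x)]. \tag{A.1}$$

Under $P^0$, the level is a centered random walk whose downward steps have size one. From level $s$, it reaches $s-1$ almost surely. Let $Z_s$ be the displacement of the position at that time, and set $H_sv(x)=\mathbb Ev(x+Z_s)$. The law of $Z_s$ is that of $\ell_sZ_0$. Sums of these vectors will always have independent terms.

**Lemma A.1.**

*(a) $\mathbb E\|Z_s\|\le C\ell_s$. For a constant $c_0\in(0,1)$, the law of $Z_s$ dominates $c_0$ times the uniform law on a ball of radius $c\ell_s$.*

*(b) $|\mathbb E\exp(\mathrm i\xi^{\mathsf T}Z_s)|\le1-c\mu_s(\xi)^2$.*

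*(c) If $j\le t$ and $\|z\|\le\ell_t$, then translation by $z$ changes the law of $Z_{j+1}+\dots+Z_t$ by at most $C\mathrm e^{-c(t-j)}$ in total variation.*

**Proof.** The moment bound follows as in Lemma 3.2(c). With positive probability, the passage from level $0$ to $-1$ consists of one failure followed by $M+1\ge2$ successes. In that case $Z_0=\sum_{i=0}^M\ell_id_i$, where the $d_i$ are independent and uniform on a hemisphere. This map of $(d_0,\dots,d_M)$ is a submersion wherever $d_0\ne\pm d_1$, and such points exist because $n\ge2$. The resulting law therefore dominates a multiple of Lebesgue measure on some ball. This proves (a). Part (b) follows from the same bound for the uniform law on a ball.

For (c), realize each $Z_i$ as a mixture in which the uniform component has weight $c_0$. Except with probability $C\mathrm e^{-c(t-j)}$, this component is selected for some $i\le(j+t)/2$. Translation by $z$ changes that uniform law by at most $C\ell_t/\ell_i\le C\gamma^{-(t-j)/2}$. □

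For a bounded $u$, define $W_s=u_s-H_su_{s-1}$. Conditioning on the first step gives

$$H_sv=\int a^0(d)\,v(\cdot+\ell_sd)\,\sigma(\mathrm dd)+pH_{s+M}\cdots H_sv .$$

Expand $u_{s+M}$ by repeated use of $u_t=W_t+H_tu_{t-1}$. The result is

$$u-P^0u=W-QW,\qquad (QW)_s(x):=p\sum_{i=0}^M\mathbb EW_{s+i}(x+Y_{s,i}), \tag{A.2}$$

where $Y_{s,i}=Z_{s+i+1}+\dots+Z_{s+M}$ and $Y_{s,M}=0$. Since $p(M+1)=1$, the operator $Q$ is Markov. It raises the level by a uniform $i\in\{0,\dots,M\}$ and moves the position by $Y_{s,i}$.

Now consider the chain that follows $P$ at levels $1,\dots,N$, follows $P^0$ above $N$, and stops at level $0$. Define

$$u_s(x)=(M+1)\,\mathbb E_{x,s}\sum_kq_{S_k}(X_k)\,\mathbb 1\{1\le S_k\le N\}.$$

From any level in $[1,N]$, the chain stops within $N$ steps with probability at least $c^N$. Hence $u$ is bounded, and $u_0=0$.

For $1\le s\le N$, we have $u_s=(Pu)_s+(M+1)q_s$. The mean increment of the level under $P$ is $(M+1)q_s$, so $(PV)_s=V_s$, as required. For $s>N$, we have $u_s=(P^0u)_s$, and $W_s=0$ by the strong Markov property. Thus (A.2) yields, for $s\ge1$,

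$$W_s=(QW)_s+F_s,\qquad F_s=\mathbb 1\{s\le N\}\left[(M+1)q_s+((P-P^0)u)_s\right]. \tag{A.3}$$

It remains to prove that $\Lambda\le1+\delta$, where

$$\Lambda=1+\sup\{|u_s(x)-u_{s-1}(y)|:s\ge1,\ \|x-y\|\le\ell_s\}<\infty .$$

Chaining along a segment, and then using Lemma A.1(a) and (A.1), gives

$$|u_s(x)-u_s(y)|\le C\Lambda\left(1+\frac{\|x-y\|}{\ell_s}\right),\qquad|W_s|\le C\Lambda,\qquad|F_s|\le C\varepsilon\Lambda . \tag{A.4}$$

### A.2 Cancellation over the scales

Let $\zeta$ be a Cauchy random vector, so that $\mathbb E\exp(\mathrm i\xi^{\mathsf T}\zeta)=\mathrm e^{-\|\xi\|}$. For a sequence $v=(v_s)_{s\ge1}$ of scalar or vector functions, set $\|v\|_\infty=\sup_s\|v_s\|_\infty$ and

$$\|v\|_*^2=\sum_{s\ge1}\mathbb E\|v_s(\cdot+\ell_s\zeta)-v_s\|_2^2 .$$

If $v_s\in L^2$, Plancherel's theorem shows that, up to absolute constant factors,

$$\|v\|_*^2\asymp\sum_{s\ge1}\int\mu_s|\hat v_s|^2\,\mathrm d\xi. \tag{A.5}$$

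Since $\sum_{s\geq1}\mu_s\le C\|\xi\|$, a compactly supported Lipschitz function, viewed as a constant sequence, has finite seminorm.

For a sequence of kernels $k_s(x,d)$, set

$$[k]^2=\sup_{0\le t\le1}\sum_{s\ge1}\mathbb E\int\left(\int|k_s(y+\ell_s\zeta-t\ell_sd,d)-k_s(y-t\ell_sd,d)|\,\sigma(\mathrm dd)\right)^2\mathrm dy .$$

If $|k_s(x,d)|\le\bar k(d)$, Minkowski's inequality gives the product rules

$$\|vw\|_*\le\|v\|_\infty\|w\|_*+\|w\|_\infty\|v\|_*,\qquad[wk]\le\|w\|_\infty[k]+\|w\|_*\int\bar k\,\mathrm d\sigma . \tag{A.6}$$

**Lemma A.2.** *Let each $k_s$ be bounded and independent of $x$ outside a bounded set, and let $v_s\in L^1\cap L^2$. Then*

$$\sum_{s\ge1}\left|\iint k_s(x,d)\,[v_s(x+\ell_sd)-v_s(x)]\,\sigma(\mathrm dd)\,\mathrm dx\right|\le C[k]\,\|v\|_* .$$

**Proof.** Subtracting a kernel independent of $x$ changes neither side, so assume that $k_s$ has bounded support. Put

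$$\Phi^t_s(y)=\int k_s(y-t\ell_sd,d)\,\sigma(\mathrm dd),\qquad J^t_s(y)=\int k_s(y-t\ell_sd,d)\,d\;\sigma(\mathrm dd).$$

Both $\|\Phi^t\|_*$ and $\|J^t\|_*$ are at most $[k]$. The double integral in the statement equals $\int(\Phi^1_s-\Phi^0_s)v_s$. Since $\partial_t\hat\Phi_s^t=-\mathrm i\ell_s\xi^{\mathsf T}\hat J_s^t$,

$$|\hat\Phi^1_s-\hat\Phi^0_s|\le\mu_s\left(|\hat\Phi^0_s|+|\hat\Phi^1_s|+\int_0^1\|\hat J^t_s\|\,\mathrm dt\right).$$

Apply Plancherel's theorem, the Cauchy–Schwarz inequality with weight $\mu_s$, and (A.5). □

The next lemma takes the place of a modulus of continuity for $\nabla f$.

**Lemma A.3.** *If $h$ is $5\varepsilon$-Lipschitz and vanishes outside $B(0,4)$, then $[I]+\|r\|_*+[a]\le C\varepsilon$.*

**Proof.** Fix $t\in[0,1]$, use the coordinates (3.1), and fix $e$. Then $I_s(y-t\ell_sd,d)$ is the indicator of $\sin\vartheta+\Theta_s(y,\vartheta)<0$, where

$$\Theta_s(y,\vartheta)=[h(y+(1-t)\ell_sd)-h(y-t\ell_sd)]/\ell_s .$$

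This function is bounded by $1/4$ and is $1/4$-Lipschitz in $\vartheta$. As in Lemma 3.1, the sign changes at a unique angle in $[-\pi/6,\pi/6]$, and the slope on that interval is at least $1/2$. Replacing $y$ by $y+z$ moves this angle by at most $2D_s(y,z)$, where

$$D_s(y,z)=\sup_\vartheta|\Theta_s(y+z,\vartheta)-\Theta_s(y,\vartheta)| .$$

By Jensen's inequality in $e$, it suffices for $[I]\le C\varepsilon$ to prove that $\sum_s\mathbb E\int D_s(y,\ell_s\zeta)^2\,\mathrm dy\le C\varepsilon^2$, uniformly in $e$ and $t$.

Let $\vartheta$ range over the whole circle. The Fourier transform of $\Theta_s$ in $y$ is $\ell_s^{-1}\hat h(\xi)\phi(\vartheta)$, with

$$\phi(\vartheta)=\exp(\mathrm i(1-t)\ell_s\xi^{\mathsf T}d)-\exp(-\mathrm it\ell_s\xi^{\mathsf T}d).$$

We have $|\phi|\le2\mu_s$ and $|\phi'|\le\ell_s\|\xi\|$. Interpolation between $L^2$ and the Sobolev space $H^1$ of the circle gives

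$$\|\phi\|_{H^{3/4}}^2\le C\mu_s^{1/2}(\ell_s\|\xi\|)^{3/2}.$$

Use the embedding $H^{3/4}\subset L^\infty$ on the circle, Plancherel's theorem in $y$, and $\mathbb E|\exp(\mathrm i\ell_s\xi^{\mathsf T}\zeta)-1|^2\le2\mu_s$. They yield

$$\sum_s\mathbb E\int D_s(y,\ell_s\zeta)^2\,\mathrm dy\le C\int\|\xi\|^2|\hat h|^2\sum_s\min\left\{\ell_s\|\xi\|,(\ell_s\|\xi\|)^{-1/2}\right\}\mathrm d\xi .$$

The sum on the right is bounded by two geometric series, uniformly in $\xi$. The right side is thus at most $C\|\nabla h\|_2^2\le C\varepsilon^2$.

Taking $t=0$ gives $\|r\|_*\le[I]$. The bound on $[a]$ follows from (A.6). □

Fix a Lipschitz function $\chi\ge0$ that is supported in $B(0,1)$ and has integral $1$.

**Lemma A.4.** *Let $(v_s)_{s\ge0}$ and $(w_s)_{s\ge1}$ be sequences of bounded Borel functions vanishing outside $B(0,2)$. Put $T_s=(M+1)q_s\chi+((P-P^0)v)_s$. Then*

$$\sum_{s\ge1}\left|\int w_sT_s\right|\le C\varepsilon\left(\|w\|_\infty+\|w\|_*\right)\left(1+\|v_0\|_2+\|v\|_*+\sup_{s\ge1}\|v_s-v_{s-1}\|_\infty\right).$$

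**Proof.** The left side involves only differences of $h$ on $B(0,3)$. Multiply $h-h(0)$ by a $1$-Lipschitz cutoff equal to $1$ on $B(0,3)$ and to $0$ outside $B(0,4)$. We may then assume that Lemma A.3 applies. By (A.5), the shifted sequences $(v_{s-1})$ and $(v_{s+M})$ have seminorms at most $C(\|v_0\|_2+\|v\|_*)$.

Split $T_s$ according to (A.1). For the integral term, apply Lemma A.2 with $k=w(a-a^0)$. By (A.6) and Lemma A.3, $[k]\le C\varepsilon(\|w\|_\infty+\|w\|_*)$, which gives the required bound.

For the remaining term, write $q_s=(2r_s-1)\psi(r_s)$ with $\psi$ a polynomial. We must bound $\sum_s|\int(2r_s-1)\phi_s|$, where

$$\phi_s=\psi(r_s)\,w_s\left[(M+1)\chi+v_{s+M}-v_{s-1}\right].$$

Reversing a step reverses the comparison of function values, and ties are null by Lemma 3.1. Hence $I_s(y-\ell_sd,d)=1-I_s(y,-d)$ for almost every $d$. By the symmetry of $\sigma$,

$$\int(2r_s-1)\phi_s=\iint I_s(x,d)\,[\phi_s(x+\ell_sd)-\phi_s(x)]\,\sigma(\mathrm dd)\,\mathrm dx .$$

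Lemmas A.2 and A.3 bound the sum by $C\varepsilon\|\phi\|_*$. The first rule in (A.6) completes the proof. □

### A.3 Local averages of $W$

**Lemma A.5.** *If $\varepsilon$ is below a constant depending only on $n,m,\gamma$, then for all $x$ and all integers $t>j\ge0$,*

$$\left|\int\chi(z)\,W_t(x+\ell_jz)\,\mathrm dz\right|\le C\Lambda\left(\varepsilon+\gamma^{(j-t)/2}\right).$$

**Proof.** The argument will not use $u_0=0$. We may therefore translate, rescale, and renumber the levels so that $x=0$ and $j=0$. Subtracting a constant from $u$ changes neither $W$ nor $F$, so assume also that $u_0(0)=0$. Then $|u_s(y)|\le C\Lambda(1+s+\|y\|)$ for $s\ge0$.

Put $v_s=\chi u_s$ and $w_s=\chi W_s$, and let $T_s$ be as in Lemma A.4. Multiplying the definition of $W$ and equation (A.3) by $\chi$ gives, for $s\ge1$,

$$v_s=H_sv_{s-1}+w_s+\mathcal R_s,\qquad\|\mathcal R_s\|_2\le C\Lambda s\ell_s, \tag{A.7}$$

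$$w_s=(Qw)_s+\mathbb 1\{s\le N\}T_s+\mathcal R'_s,\qquad\|\mathcal R'_s\|_1\le C\Lambda s\ell_s. \tag{A.8}$$

To check the remainders, note that $\chi-\chi(\cdot+z)$ has $L^1$ and $L^2$ norms at most $C\min\{1,\|z\|\}$. On its support, $|u_{s-1}(\cdot+z)|\le C\Lambda(s+\|z\|)$. The product of these two functions therefore has both norms at most $C\Lambda s\|z\|$. The same holds with any $W_{s+i}$ in place of $u_{s-1}$. The remainders are averages of such products with bounded weights, where $z$ is $Z_s$, $Y_{s,i}$, or $\ell_sd$. Each of these has mean norm at most $C\ell_s$.

Define the energy

$$\mathcal E=\sum_{s\ge1}\sum_{i=0}^M\mathbb E\|w_s-w_{s+i}(\cdot+Y_{s,i})\|_2^2 .$$

It is finite because $w_s=0$ for $s>N$.

*Step 1: the energy controls the seminorms.* We claim that

$$\|v\|_*^2+\|w\|_*^2\le C(\Lambda^2+\mathcal E). \tag{A.9}$$

Let

$$\Omega(\xi)=|\hat v_0|^2+\sum_{s\ge1}\left[\mu_s^2|\hat w_s|^2+(|\hat w_s|-|\hat w_{s+1}|)^2+|\hat{\mathcal R}_s|^2\right].$$

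The terms $i=0$ in $\mathcal E$ control the integral of the first summand in the bracket, by Lemma A.1(b) applied to $Z_{s+1}$. The terms $i=1$ control the second, by the reverse triangle inequality. With (A.7), we get $\int\Omega\le C(\Lambda^2+\mathcal E)$.

Suppose that $\|\xi\|\ge\gamma$, and let $s_\xi=\lfloor\log_\gamma\|\xi\|\rfloor$. For $1\le s\le s_\xi$, we have $\mu_s=1$. So (A.7) and Lemma A.1(b) give

$$|\hat v_s|\le(1-c)|\hat v_{s-1}|+|\hat w_s|+|\hat{\mathcal R}_s|.$$

It follows that $\sum_{s\le s_\xi}(|\hat v_s|^2+|\hat w_s|^2)\le C\Omega$.

For $s=s_\xi+i$ with $i\ge1$, summing differences gives $|\hat w_s|\le(1+i)\Omega^{1/2}$. Then (A.7) gives $|\hat v_s|\le C(1+i)^2\Omega^{1/2}$. Since $\mu_s\le\gamma^{1-i}$, we conclude that

$$\sum_{s\ge1}\mu_s\left(|\hat v_s|^2+|\hat w_s|^2\right)\le C\Omega .$$

The frequencies $\|\xi\|<\gamma$ contribute at most $\sum_s\gamma\ell_s(\|v_s\|_2^2+\|w_s\|_2^2)\le C\Lambda^2$ to (A.5). This proves (A.9).

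*Step 2: the energy is bounded.* Take the $L^2$ inner product of (A.8) with $w_s$ and sum over $s$. We use the identity

$$2\langle\phi,\phi-\phi'\rangle=\|\phi-\phi'\|_2^2+\|\phi\|_2^2-\|\phi'\|_2^2$$

with $\phi=w_s$ and $\phi'=w_{s+i}(\cdot+Y_{s,i})$. The sums $\sum_{s\ge1}(\|w_s\|_2^2-\|w_{s+i}\|_2^2)$ telescope and are nonnegative. Therefore, by (A.4), Lemma A.4, and (A.9),

$$\frac p2\,\mathcal E\le\sum_{s\ge1}\langle w_s,w_s-(Qw)_s\rangle\le C\Lambda^2+C\varepsilon(\Lambda^2+\mathcal E).$$

For small $\varepsilon$, this gives $\mathcal E\le C\Lambda^2$. Hence $\|v\|_*\le C\Lambda$.

*Step 3: the averages are small.* Every $T_s$ vanishes outside $B(0,1+1/\gamma)$. Apply Lemma A.4 again, taking as test sequence a fixed Lipschitz function that equals $1$ on this ball and vanishes outside $B(0,2)$. We obtain $\sum_s|\int T_s|\le C\varepsilon\Lambda$.

Let $\bar w_s=\int w_s$. Integrating (A.8) and using $pM=1-p\ge1/2$ gives

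$$\left|\bar w_s-\frac1M\sum_{i=1}^M\bar w_{s+i}\right|\le2\left|\int T_s\right|+C\Lambda s\ell_s .$$

Since $\bar w_s=0$ for $s>N$, backward induction yields

$$|\bar w_t|\le\sum_{s\ge t}\left(2\left|\int T_s\right|+C\Lambda s\ell_s\right)\le C\Lambda\left(\varepsilon+\gamma^{-t/2}\right).\qquad\square$$

### A.4 The pointwise bound

Fix $x$ and $s\ge1$. Let $(\Xi_k,\Sigma_k)$ be the position and level of the chain with operator $Q$ started from $(x,s)$. Take integers $K\ge L\ge1$. By (A.3) and (A.4),

$$|W_s(x)-\mathbb EW_{\Sigma_K}(\Xi_K)|\le CK\varepsilon\Lambda .$$

Call step $k$ *good* if its level increment is $0$ and its summand $Z_{\Sigma_k+1}$ is drawn from the uniform component in Lemma A.1(a). Steps are good independently, with probability $pc_0$.

Suppose that one of the first $L$ steps is good. Condition on all the levels, on the mixture choices, and on all summands other than the uniform one in the first good step. Then $\Xi_K$ is uniform on a ball of radius at least $c\ell_{s+LM}$. With $j=s+L(M+1)$, a translation of length at most $\ell_j$ changes this law by at most $C\gamma^{-L}$ in total variation. The probability that none of the first $L$ steps is good is $(1-pc_0)^L$. Therefore

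$$\left|\mathbb EW_{\Sigma_K}(\Xi_K)-\mathbb E\int\chi(z)\,W_{\Sigma_K}(\Xi_K+\ell_jz)\,\mathrm dz\right|\le C\Lambda\mathrm e^{-cL}.$$

Use Lemma A.5 when $\Sigma_K>j$, and (A.4) otherwise. This gives

$$|W_s(x)|\le C\Lambda\left(K\varepsilon+\mathrm e^{-cL}+\mathbb E\min\{1,\gamma^{(j-\Sigma_K)/2}\}\right).$$

The difference $\Sigma_K-s$ is a sum of $K$ independent variables uniform on $\{0,\dots,M\}$. The last expectation thus depends only on $K,L,M,\gamma$, and it tends to $0$ as $K\to\infty$ for fixed $L$. Given $\delta'>0$, choose first $L$, then $K$, and then $\varepsilon$, to obtain

$$\|W\|_\infty\le\delta'\Lambda .$$

These choices depend only on $\delta',n,m,\gamma$.

Finally, $u_0=0$ implies that $u_t=\sum_{j=1}^tH_t\cdots H_{j+1}W_j$. By Lemma A.1(c), $|u_t(x)-u_t(y)|\le C\|W\|_\infty$ whenever $\|x-y\|\le\ell_t$. Chaining extends this to the bound $C\|W\|_\infty(1+\|x-y\|/\ell_t)$ for all $x$ and $y$. For $\|x-y\|\le\ell_s$, Lemma A.1(a) now gives

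$$|u_s(x)-u_{s-1}(y)|\le|W_s(x)|+\mathbb E|u_{s-1}(x+Z_s)-u_{s-1}(y)|\le C\|W\|_\infty .$$

Hence $\Lambda-1\le C\delta'\Lambda$. Choosing $\delta'$ with $C\delta'\le\delta/2$ gives $\Lambda\le2$, and then $\Lambda-1\le\delta$. This proves Proposition 3.1. □
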